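# Future in the past: A chaotic time series is its own Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vapnik and Vashist (2009) showed that a teacher who knows the values of an Oracle function makes a noisy learning problem converge like a noise-free one. They also asked whether the recorded future of a time series is useful privileged information. We prove that for a chaotic series the future does the work of the Oracle, even when every future observation is as noisy as the label and consists of a single bit.

For a set of rules with metric entropy $H$, accuracy $\delta$ classically costs about $H(\delta)/\delta^2$ examples. We show that each further label divides this number by $e^{2\chi}$, where $\chi$ is the Lyapunov exponent, until the factor $1/\delta^2$ is gone. Uniform hyperbolicity is not needed. For uniformly chaotic rules of smoothness $\beta$ in $d$ variables, $O(\ln\ell)$ future labels per example improve the uniform rate from $(\ln\ell/\ell)^{\beta/(2\beta+d)}$ to the noise-free rate $(\ln\ell/\ell)^{\beta/d}$, at any noise level. We prove corresponding lower bounds, and find the exact exponent for every smooth expanding circle map and every logarithmic length of the future.

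*Keywords:* Privileged information; Oracle; Chaotic time series; Lyapunov exponent; Rate of convergence

## 1. Introduction: Can the future replace an Oracle?

In learning using privileged information (LUPI), a training pair $(x,y)$ comes with a description $x^*$ that is absent at test time. Vapnik and Vashist (2009) explained its value by means of an Oracle, which reveals the slacks of the best rule and thereby removes the effect of noise on the rate of convergence.

A real teacher does not know these slacks. Later bounds assume that a convenient correcting function or teacher's rule exists (Pechyony & Vapnik, 2010; Lopez-Paz et al., 2016). Such bounds have strict limits (Sharoni & Sabato, 2023), and their assumptions are hard to verify (Provodin et al., 2024).

One kind of privileged information needs no expert: the later course of the process. It appears in two of the three motivating examples of Vapnik and Vashist, and in their experiment with a chaotic series. In this paper we derive the Oracle property of this information from the dynamics.

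The setting is as follows. Let $S$ be the interval $[-1,1]$ or the circle $\mathbb T=\mathbb R/\mathbb Z$. We write $|a-b|$ for the distance in $S$ and use the maximum norm in $S^d$. A *rule* is a map $g:S^d\to S$ whose first and second partial derivatives are bounded by $L$. It defines the map
$$G(x)=(x(2),\dots,x(d),g(x))$$
and the *forecast* $g_t(x)$, the last coordinate of $G^t(x)$. An unknown rule $f$, with map $F$, generates from an input $x\sim P$ the series
$$X_t=F^t(x),\qquad s_t=f_t(x).$$

The input is known, but the series is seen only through the labels
$$y(t)=\psi(s_t)+\zeta_t .$$
Here $\psi(s)=s$ on the interval and $\psi(s)=e^{2\pi i s}/(2\pi)\in\mathbb R^2$ on the circle. In both cases, with the Euclidean norm for labels,
$$\tfrac12|a-b|\le|\psi(a)-\psi(b)|\le|a-b|. \tag{1}$$
Given the series, the noise satisfies $E e^{\langle w,\zeta_t\rangle}\le e^{\sigma^2|w|^2/2}$ for all $w$, with an arbitrary known $\sigma\ge1$. This includes Gaussian noise. It also includes binary labels $y(t)=\pm1$ with mean $s_t$. In the lower bounds the $\zeta_t$ are independent Gaussian vectors with covariance $\sigma^2I$, and any $\sigma>0$ is allowed.

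We are given $\ell$ independent triplets
$$(x_i,x_i^*,y_i),\qquad y_i=y_i(1),\quad x_i^*=(y_i(2),\dots,y_i(m)),$$
and must predict $s_1=f(x)$ from a new input alone. The classical paradigm is the case $m=1$. The teacher has nothing more accurate than the labels. He only has later ones.

Let $f$ belong to a set $\mathcal F$ of rules, and let $H(\nu)$ be the logarithm of the size of the smallest $\nu$-net in $\mathcal F$ for the uniform distance. Our results are these.

1. For uniformly chaotic rules, the probability of an error larger than $\delta$ obeys a bound of the Oracle type, capacity divided by $\ell$ (Propositions 1 and 2).
2. For every ergodic series with a positive Lyapunov exponent $\chi$, about
$$H(\delta)\,\max\{1,\ \delta^{-2}e^{-2\chi m}\}$$
examples give accuracy $\delta$ (Proposition 3). The accuracy holds on nearly all inputs when $d=1$ or when a transversality condition holds, and always on nearly $1/d$ of them. There is a lower bound of the same form (Proposition 4).
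3. For smooth uniformly chaotic rules, one explicit integral governs the best uniform accuracy, and the noise-free rate is attained up to a constant factor (Proposition 5).

> *Sensitivity to perturbations limits how far ahead a chaotic series can be predicted. At the training stage the same sensitivity magnifies the error of a rule until it is visible through any noise.*

The closest results in the LUPI literature are those of Karlsson et al. (2022) and Jung and Johansson (2022). They prove that intermediate observations reduce the variance of least squares in observed or latent linear Gaussian systems. Schötz (2024) obtains rates slower than $\ell^{-1/2}$ for nonparametric estimation of dynamics from short noisy trajectories with known initial points. Lalley (1999) studies the different problem of recovering the orbit itself; see McGoff, Mukherjee, and Pillai (2015) for a survey.

It is well known that the information which a chaotic signal carries about an initial condition or a parameter can grow exponentially in time (Berliner, 1991; Papadopoulos & Wornell, 1995). This has been used for analog coding (Chen & Wornell, 1998). In those works the map is known, up to a parameter. Here the map that magnifies the error is itself the unknown function. Its errors at different points are mixed along every trajectory, and they have to be separated.

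Below, $A$ and $c$ denote positive constants that do not depend on $\ell,m,\delta$ and may change from line to line.

## 2. How future labels can be used

### 2.1. The key observation: Two forecasts of the same future

A rule may forecast well from $X_0$ and still be wrong at $X_0$, because its later errors may cancel the first one. However, $X_1$ is also a typical input. Suppose that $g$ forecasts the series from both $X_0$ and $X_1$, to within a coarse tolerance $\eta$. Then the orbits under $G$ of the two points
$$G(X_0)=(x(2),\dots,x(d),g(x)),\qquad X_1=(x(2),\dots,x(d),s_1)$$
stay close. If $G$ separates nearby orbits, these points must be much closer than $\eta$. So coarse accuracy over a long time implies fine accuracy in one step, and coarse accuracy can be tested with noisy labels.

To make this precise, fix $\nu,\delta>0$ and $0<\eta\le1$. A *$\nu$-chain* of $g$ from $x$ is a sequence with $(u_{1-d},\dots,u_0)=x$ and $|u_t-g(u_{t-d},\dots,u_{t-1})|\le\nu$ for $t\ge1$. We use two definitions.

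- The *horizon* $\tau_g(x)$ is the largest $n\le m$ such that every $\nu$-chain of $g$ from $x$ satisfies $|u_t-g_t(x)|\le\eta/8$ for all $t\le n$.
- The *insensitive set* $U_{g,n}$ consists of those $x$ for which some $a\in S$ with $|a-g(x)|>\delta$ satisfies
$$|g_{t-1}(x(2),\dots,x(d),a)-g_t(x)|\le3\eta,\qquad 1\le t\le n.$$

Both depend on $g$ alone.

### 2.2. Future labels and the Oracle bound

Let $\mathcal G$ be a finite set of rules. We compare its members in pairs, in the manner of Birgé (2006) and Baraud, Birgé, and Sart (2017).

Let $D(g,g')$ be the set of $x$ for which $|g_t(x)-g'_t(x)|>\eta$ at some $t\le\min(\tau_g(x),\tau_{g'}(x))$. For $x\in D(g,g')$, take the first such $t$, let $w$ be the unit vector in the direction of $\psi(g_t(x))-\psi(g_t'(x))$, and put
$$Z(g,g')=\Big\langle w,\ y(t)-\frac{\psi(g_t(x))+\psi(g'_t(x))}2\Big\rangle .$$
Put $Z(g,g')=0$ for other $x$. Thus $Z(g,g')=-Z(g',g)$.

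Let $h=\ln|\mathcal G|+u$ with $u>0$, and let $\kappa=\eta/(8\sigma^2)$. We say that $g$ *survives* if
$$\kappa\sum_{i=1}^\ell Z_i(g',g)\le h\qquad\text{for all }g'\in\mathcal G .$$

**Proposition 1.** *Suppose that the series is a $\nu$-chain of some fixed $g^\circ\in\mathcal G$, and that the distribution of $X_1$ is at most $KP$. With probability at least $1-e^{-u}$, the rule $g^\circ$ survives, and every survivor $g$ satisfies, for all $1\le n\le m$,*
$$P(|g(x)-s_1|>\delta)\le P(U_{g,n})+(1+K)\Big[P(\tau_g<n)+P(\tau_{g^\circ}<n)+\frac{512\sigma^2h}{\eta^2\ell}\Big]. \tag{2}$$

For a stationary series $K=1$. The series need not be exactly deterministic. Note that the noise enters (2) through $\sigma/\eta$, and not through $\sigma/\delta$.

*Proof.* Let $x\in D(g^\circ,g)$. At the chosen time, $|s_t-g^\circ_t(x)|\le\eta/8$. By (1), the mean of $Z(g^\circ,g)$ given the series is at least $\eta/4-\eta/8=\eta/8$. The conditional mean of $e^{\kappa Z(g,g^\circ)}$ is therefore at most
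$$\exp(-\kappa\eta/8+\kappa^2\sigma^2/2)=\exp\big(-\eta^2/(128\sigma^2)\big)\le1-\eta^2/(256\sigma^2).$$
Outside $D(g^\circ,g)$ it equals 1. By Markov's inequality and a union bound, with probability at least $1-e^{-u}$,
$$\kappa\sum_iZ_i(g,g^\circ)\le h-\frac{\ell\eta^2}{256\sigma^2}P(D(g^\circ,g))\qquad\text{for all }g\in\mathcal G.$$
Hence $g^\circ$ survives. If $g$ survives, the left side is at least $-h$, and so $P(D(g^\circ,g))\le512\sigma^2h/(\eta^2\ell)$.

Call an input *good* if both horizons are at least $n$ and the input is not in $D(g^\circ,g)$. From a good input, $g$ forecasts the series to within $9\eta/8$ for $n$ steps. The second term of (2) bounds the probability that $X_0$ or $X_1$ is not good. If both are good, then $|g_{t-1}(X_1)-g_t(X_0)|\le9\eta/4$ for $1\le t\le n$. In that case either $|g(X_0)-s_1|\le\delta$ or $X_0\in U_{g,n}$. ∎

### 2.3. Two models of chaos

**(A) Uniform chaos.** Here $S=\mathbb T$ and, for some $\lambda>1$, the rules satisfy
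$$\partial_dg\ge\lambda\Big(1+\sum_{j<d}|\partial_jg|\Big). \tag{3}$$
For $d=1$ these are the orientation-preserving expanding circle maps. For $d>1$ contracting directions are allowed.

**Proposition 2.** *Let $\mathcal F$ be any set of rules satisfying (3), let $f\in\mathcal F$, and let the distribution of $X_1$ be at most $KP$. If $\delta\le1/2$ and $m\ge1+\log_\lambda(1/\delta)$, there is a method such that, with probability at least $1-e^{-u}$,*
$$P(|\hat f(x)-f(x)|>\delta)\le A\,\frac{H(\delta^{A})+u}{\ell}.$$
*The constant depends only on $d,L,\lambda,\sigma,K$.*

*Proof.* Take $n=\lceil1+\log_\lambda(1/\delta)\rceil$ and $\eta=1/(8dL)$. Lift to $\mathbb R$ the two forecasts in the definition of $U_{g,n}$. By (3) and induction, their difference is multiplied at each step by a factor between $\lambda$ and $dL$. Since $3\eta dL<1/2$, the lifted difference is at most $3\eta$ for as long as the distance on the circle is. This forces $|a-g(x)|\le3\eta\lambda^{1-n}\le\delta$, so $U_{g,n}$ is empty.

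Up to time $n$, a $\nu$-chain deviates from the forecast by at most $n(dL)^n\nu$. This is at most $\eta/8$ for $\nu=\delta^A$, so all horizons are at least $n$. Apply Proposition 1 to a smallest $\nu$-net, and output any survivor. ∎

**(B) General chaos.** Here $P$ is any ergodic invariant distribution of $F$ whose largest Lyapunov exponent is positive:
$$\chi=\lim_{n\to\infty} n^{-1}\ln\|DF^n(x)\|>0\qquad\text{for $P$-almost all }x.$$
Critical points and fractal attractors are allowed. The other rules of $\mathcal F$ need not be chaotic.

An error of a rule perturbs the newest coordinate, that is, the direction $e_d$. Let
$$\Omega=\{x:\ \lim n^{-1}\ln|DF^n(x)e_d|=\chi\}.$$
One always has
$$P(\Omega)\ge1/d. \tag{4}$$
Indeed, by the multiplicative ergodic theorem (Oseledets, 1968; Ruelle, 1979), at almost every point all vectors outside a proper subspace grow with exponent $\chi$. The vectors $DF^k(X_{d-1-k})e_d$, $0\le k<d$, form a triangular basis at $X_{d-1}$. So one of them has exponent $\chi$, and one of $X_0,\dots,X_{d-1}$ lies in $\Omega$. Invariance gives (4).

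We have $P(\Omega)=1$ when $d=1$, and more generally whenever $e_d$ almost surely avoids this proper subspace.

## 3. Learning an arbitrary chaotic series

### 3.1. The main bound

**Proposition 3.** *Let $\mathcal F$ be any set of rules and let $\varepsilon,\omega\in(0,1]$. There is a method, which knows neither $P$ nor $\chi$, with the following property. Let $f\in\mathcal F$ and $P$ satisfy (B), with $P(\Omega)\ge\omega$. If $\delta\to0$ and*
$$\ell\ \ge\ \delta^{-\varepsilon}\big(1+H(\delta^{1+\varepsilon})\big)\max\{1,\ \delta^{-2}e^{-2\chi m}\}, \tag{5}$$
*then, with probability tending to one,*
$$P(|\hat f(x)-f(x)|\le\delta)\ge\omega-\varepsilon .$$

By (4), the choice $\omega=1/d$ is valid for every chaotic series. The proof uses a finite-time form of the stability of matrix products (compare Ruelle, 1979).

**Lemma 1.** *Let $\chi\ge0$, $\Gamma\ge1$, and*
$$\|M_k\cdots M_j\|\le\Gamma e^{\chi(k-j+1)},\qquad1\le j\le k\le N. \tag{6}$$
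*If $\|\tilde M_i-M_i\|\le1/(4N\Gamma^3)$ for $j\le i\le k$, then*
$$\|\tilde M_k\cdots\tilde M_j-M_k\cdots M_j\|\le e^{\chi(k-j+1)}/(2\Gamma).$$

*Proof.* Expand the product in the differences $\tilde M_i-M_i$. At most $N^p$ terms contain $p$ differences. Each has norm at most $\Gamma^{p+1}(4N\Gamma^3)^{-p}e^{\chi(k-j+1)}$. Sum over $p\ge1$. ∎

### 3.2. Proof of Proposition 3

**Step 1. The method.** Put $\nu=\delta^{1+\varepsilon}$, $u=\ln(1/\delta)$, $p=\varepsilon/13$, and
$$\eta=\max\Big\{\delta^{1+\varepsilon/4},\ \big(\delta^{-\varepsilon/2}(1+H(\nu))/\ell\big)^{1/2}\Big\}.$$
Let $\mathcal G$ be a smallest $\nu$-net, and write $\hat P$ for frequencies among the training inputs. Find the smallest $n\in\{1,\dots,m\}$ for which some survivor $g$ satisfies
$$\hat P(\tau_g<n)\le2p,\qquad\hat P(U_{g,n})\le1-\omega+2p, \tag{7}$$
and output this survivor. If there is none, output any rule.

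The choice of $\eta$ and condition (5) give
$$\frac h{\eta^2\ell}\to0,\qquad\eta\le\delta^{\varepsilon/4}\min\{1,\delta e^{\chi m}\}. \tag{8}$$
Choose $g^\circ\in\mathcal G$ within $\nu$ of $f$. The series is a $\nu$-chain of $g^\circ$. Since second derivatives are bounded, the gradients of $g^\circ$ and $f$ differ by at most $A\sqrt\nu$.

Put $V=\eta\delta^{-1-\varepsilon/4}$, so that $1\le V\le\min\{1/\delta,e^{\chi m}\}$. Let $n^\circ$ be the least positive integer with $e^{\chi n^\circ}\ge V$. Then
$$e^{\chi(n^\circ-1)}\le V,\qquad n^\circ\le\min(m,N),\quad\text{where }N=\lceil1+\chi^{-1}\ln(1/\delta)\rceil .$$
We will show that $(g^\circ,n^\circ)$ satisfies (7).

**Step 2. Regular inputs.** Let $\Gamma=\delta^{-\varepsilon/20}$ and $M_j=DF(X_j)$. Let $R_1$ be the set of inputs for which (6) holds. Let $R_2$ be the set for which $|M_k\cdots M_1e_d|\ge e^{\chi k}/\Gamma$ for $0\le k\le N$. Note that $\ln\Gamma\sim(\varepsilon\chi/20)N$.

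If $X_1\in\Omega$, then $x\in R_2$ for all small $\delta$. Hence $\liminf P(R_2)\ge\omega$.

For $R_1$, fix $0<\gamma<\varepsilon\chi/20$. By bounded convergence there is an integer $q$ such that $\phi=q^{-1}\ln^+\|DF^q\|$ has mean at most $\chi+\gamma$. Cut a product into blocks of length $q$ in each of the $q$ possible ways, and average. This gives
$$\ln\|M_k\cdots M_j\|\le\sum_{i=j}^k\phi(X_i)+Aq .$$
By Birkhoff's theorem, for almost every $x$ the right side is at most $\chi(k-j+1)+\gamma N+o(N)$, uniformly in $j\le k\le N$. Hence $P(R_1)\to1$.

For small $\delta$, any average $\tilde M_j$ of $DG^\circ$ over points within $4\eta$ of $X_j$ satisfies
$$\|\tilde M_j-M_j\|\le A(\eta+\sqrt\nu)\le A\delta^{\varepsilon/4}\le1/(4N\Gamma^3). \tag{9}$$

**Step 3. The horizon is long on $R_1$.** Let $x\in R_1$ and $t\le n^\circ$, and suppose that $\tau_{g^\circ}(x)\ge t-1$. Take a $\nu$-chain of $g^\circ$ from $x$. Let $W_j$ be the difference between its last $d$ values at time $j$ and $(G^\circ)^j(x)$. Then
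$$W_0=0,\qquad W_{j+1}=\tilde M_jW_j+\xi_{j+1}e_d,\qquad|\xi_{j+1}|\le\nu,$$
where $\tilde M_j$ is the average of $DG^\circ$ over the segment joining the two points. The series is also a $\nu$-chain, so for $j<t$ this segment lies within $\eta/4$ of $X_j$. By (9) and Lemma 1,
$$|W_t|\le2N\Gamma e^{\chi(t-1)}\nu\le2N\Gamma\delta^{3\varepsilon/4}\eta\le\eta/8$$
for small $\delta$. By induction, $\tau_{g^\circ}(x)\ge n^\circ$.

**Step 4. The rule is sensitive on $R_1\cap R_2$.** Suppose that replacing $g^\circ(x)$ by $a$ changes the forecast by at most $3\eta$ up to time $n^\circ$. Both forecasts then stay within $4\eta$ of the series. At time $n^\circ$ their last $d$ values differ by $(a-g^\circ(x))\tilde M_{n^\circ-1}\cdots\tilde M_1e_d$, with matrices satisfying (9). Lemma 1 and the definition of $R_2$ give
$$|a-g^\circ(x)|\le6\Gamma\eta e^{-\chi(n^\circ-1)}\le6e^\chi\Gamma\delta^{1+\varepsilon/4}\le\delta .$$
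So $x\notin U_{g^\circ,n^\circ}$.

**Step 5. Conclusion.** For small $\delta$ we have shown that
$$P(\tau_{g^\circ}<n^\circ)\le p,\qquad P(U_{g^\circ,n^\circ})\le1-\omega+p .$$
For each $g$, the sets in (7) are monotone in $n$. By the Dvoretzky–Kiefer–Wolfowitz inequality, all their frequencies are within $p$ of their probabilities, except with probability at most $4|\mathcal G|e^{-2\ell p^2}\to0$.

On this event and that of Proposition 1, the pair $(g^\circ,n^\circ)$ qualifies. The selected $n$ is therefore at most $n^\circ$, and $P(\tau_{g^\circ}<n)\le p$. Now (2) with $K=1$, together with (8), gives
$$P(|\hat f-f|>\delta)\le1-\omega+3p+2(3p+p+p)=1-\omega+\varepsilon .\qquad∎$$

### 3.3. Remarks on optimality

Both terms of the maximum in (5) have counterparts in a lower bound.

**Proposition 4.** *Let the noise be Gaussian and the input distribution $P$ be fixed. Let $F^k$ have Lipschitz constant at most $\Gamma e^{\bar\chi k}$ for $0\le k<m$, where $\bar\chi\ge0$. Let $M\ge4$ rules lie within $B\delta$ of $f$, and let any two of them differ by more than $2\delta$ on a set of probability greater than $2p$. Suppose that, whichever of these rules $g$ generates the data, a method achieves $P(|\hat f-g|>\delta)\le p$ with probability at least $3/4$. Then*
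$$\ell\ge\frac{\sigma^2\ln M}{2m}\max\Big\{\frac14,\ \frac{\delta^{-2}e^{-2\bar\chi m}}{(m\Gamma B)^2}\Big\}.$$

*Proof.* Passing from $F^t$ to $G^t$ through the maps $F^{t-j}G^j$ gives $|g_t-f_t|\le m\Gamma e^{\bar\chi m}B\delta$ for $t\le m$. Also $|g_t-f_t|\le2$. The Kullback–Leibler divergence of one triplet under $g$ from one under $f$ is therefore at most
$$\Delta=\frac m{2\sigma^2}\min\{4,(m\Gamma e^{\bar\chi m}B\delta)^2\}.$$
A successful output identifies $g$. Fano's inequality gives $\ell\Delta\ge\frac34\ln M-\ln2\ge\frac14\ln M$. ∎

In a Hölder ball of smoothness $\beta$ with uniform inputs, the usual construction provides such rules with $\ln M\asymp\delta^{-d/\beta}$ and constant $B,p$ (Tsybakov, 2009, Chapter 2). This is also the order of $H(\delta)$ (Kolmogorov & Tikhomirov, 1959).

For $m=1$ we recover the classical cost $H(\delta)/\delta^2$. Without sensitivity, that is, for $\bar\chi=0$ and bounded $\Gamma$, the future saves at most a factor of order $m^3$. For the linear rules $f(x)=x(1)+q\,x(d)$ on the circle, with integer $q\ge3$, one can take $\bar\chi=\chi$. Thus the factor $e^{2\chi}$ per label cannot be improved in general.

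## 4. Extension to uniform accuracy

We now ask for accuracy at every input and remove the loss $\delta^{-\varepsilon}$. Let $P$ be uniform on $\mathbb T^d$ and let $\beta\ge2$. Let $\mathcal C(L,\lambda)$ be the set of rules that satisfy (3) and whose gradient has $C^{\beta-1}$ norm at most $L$.

Let $J^f_t(x)=\partial s_t/\partial s_1$ be the factor by which the series from $x$ magnifies a perturbation of $s_1$. Define
$$I_f(\delta)=\min_Q\int_Q\min\{1,\ \delta^2J^f_m(x)^2\}\,dx, \tag{10}$$
where $Q$ ranges over cubes of side $\delta^{1/\beta}$. Dividing a cube into smaller ones shows that
$$I_f(\delta')\ge\lfloor(\delta'/\delta)^{1/\beta}\rfloor^d\,I_f(\delta),\qquad\delta\le\delta'\le1. \tag{11}$$

**Proposition 5.**

*(a) There is one method such that, for all $f\in\mathcal C(L,\lambda)$, $m\ge1$, $\ell\ge2$ and $\delta\le1$,*
$$\ell\,I_f(\delta)\ge A\ln\ell\quad\Longrightarrow\quad E\|\hat f-f\|_\infty\le A\delta .$$
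*The constants depend only on $d,\beta,L,\lambda,\sigma$.*

*(b) Let the noise be Gaussian. Let $f\in\mathcal C(L',\lambda')$ with $L'<L$ and $\lambda'>\lambda$, and let the densities of $X_0,X_1,\dots$ be uniformly bounded. If $\delta$ is small and $\ell\,m\,I_f(\delta)\le c$, there is a rule $g\in\mathcal C(L,\lambda)$ such that every method has expected uniform error at least $c\delta$ under $f$ or under $g$.*

The density condition holds when $F$ preserves volume, and for all expanding circle maps by bounded distortion. By (11), the two bounds determine the accuracy up to a factor $A(m\ln\ell)^{\beta/d}$.

### 4.1. Background: Linear recursions

Consider the recursion
$$v_t=\langle a_t,(v_{t-d},\dots,v_{t-1})\rangle+\xi_t\quad(t\ge1),\qquad v_t=0\quad(t\le0). \tag{12}$$
The vectors $a_t$ are bounded by $L$ and satisfy the inequality imposed on the gradient in (3). Such vectors form a convex set. Let $J$ be the solution for $\xi=(1,0,0,\dots)$. Part (ii) below is a linear form of the shadowing lemma (Bowen, 1975).

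**Lemma 2.**

*(i) $J_1=1$ and $\lambda\le J_{t+1}/J_t\le dL$.*

*(ii) For bounded $\xi$, the limit $\alpha=\lim v_t/J_t$ exists. Moreover $|\alpha|\le A\|\xi\|_\infty$ and $|v_t-\alpha J_t|\le A\|\xi\|_\infty$.*

*(iii) For two such recursions,*
$$|\alpha-\alpha'|\le A\sum_{t\ge1}\lambda^{-t}\big(|\xi_t-\xi'_t|+\|\xi'\|_\infty|a_t-a'_t|\big),\qquad\Big|\ln\frac{J_t}{J'_t}\Big|\le A\sum_{j\le t}|a_j-a'_j| .$$

*Proof.* Suppose that the newest of $d$ consecutive values is positive and is at least as large as the absolute values of the others. Then a step without forcing multiplies it by at least $\lambda$ and preserves this property. This gives (i).

For (ii), look for a bounded sequence $b$, zero for $t\le0$, that satisfies (12) for $t\ge2$. Solving equation $t+1$ for $b_t$ gives
$$b_t=\frac{b_{t+1}-\sum_{j<d}a_{t+1}(j)\,b_{t-d+j}-\xi_{t+1}}{a_{t+1}(d)},\qquad t\ge1 .$$
The right side is a contraction of bounded sequences with ratio $1/\lambda$. So $b$ exists, and $\|b\|_\infty\le\|\xi\|_\infty/(\lambda-1)$. Since $v-b=(\xi_1-b_1)J$, (ii) follows with $\alpha=\xi_1-b_1$.

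For (iii), the sequence $b-b'$ satisfies the same equations with a forcing $r_t$ bounded by $|\xi_t-\xi'_t|+A\|\xi'\|_\infty|a_t-a'_t|$. The numbers $B_t=\max_{j\le t}|b_j-b'_j|$ are bounded and satisfy
$$B_t\le\lambda^{-1}B_{t+1}+\max_{2\le j\le t+1}|r_j| .$$
Iterating from $t=1$ gives the first inequality.

For the second, let $J^{(j)}$ be the response to a unit forcing at time $j$. At time $j$, the sequence $J/J_j-(1-1/\lambda)J^{(j)}$ has the property stated at the beginning of the proof. So it stays positive, and $0\le J^{(j)}_t\le AJ_t/J_j$. The gradient of $J_t$ with respect to $a_j$ is $J_t^{(j)}\cdot(J_{j-d},\dots,J_{j-1})$, which is therefore bounded by $AJ_t$. Integrate the derivative of $\ln J_t$ along the segment from $a$ to $a'$. ∎

### 4.2. What the future labels measure

Let $f,g\in\mathcal C(L,\lambda)$ be within a small distance $\delta$. We lift them to $\mathbb R$, so that $\varphi=f-g$ is periodic. The Landau–Kolmogorov inequality gives
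$$\|\nabla\varphi\|_\infty\le A\delta^{1-1/\beta}. \tag{13}$$
Write $J_t(x)=J_t^g(x)$. Let $\alpha(x)$ be the limit in Lemma 2 for
$$a_t=\nabla g(G^{t-1}x),\qquad\xi_t=\varphi(G^{t-1}x).$$
Let $\rho(x)=\lim J_{t-1}(Gx)/J_t(x)$ be the limit for $\xi=(0,1,0,\dots)$. Then $|\alpha|\le A\delta$ and $|\rho|\le A$, and $\rho$ depends on $g$ alone.

The solution of (12) is $\varphi(x)J_t(x)$ plus the solution started from $Gx$, delayed by one step. Dividing by $J_t(x)$ and passing to the limit, we obtain
$$f(x)-g(x)=\alpha(x)-\rho(x)\,\alpha(Gx). \tag{14}$$
This is the linear form of the observation in Section 2.1. The next lemma shows that the labels measure $\alpha$ with magnification $J_t$.

**Lemma 3.** *For every sufficiently small $\varepsilon$ there are $\delta_0,c_1>0$ such that the following hold for $\delta\le\delta_0$, with $A$ independent of $\varepsilon$.*

*(i) If $\delta J_t(x)\le\varepsilon$, then $\frac12\le J^f_t(x)/J_t(x)\le2$ and*
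$$|f_t(x)-g_t(x)-\alpha(x)J_t(x)|\le A\delta\,(\varepsilon J_t(x)+1).$$

*(ii) If $|x-x'|\le c_1\delta^{1/\beta}$, then $|\alpha(x)-\alpha(x')|\le\varepsilon\delta$.*

*Proof.* The differences $v_j=f_j(x)-g_j(x)$ solve (12) exactly, with the same $\xi_j$ and with coefficients $\tilde a_j$. Here $\tilde a_j$ is the average of $\nabla f$ between $G^{j-1}x$ and $F^{j-1}x$. Set $\tilde a_j=a_j$ for $j>t$, which does not affect $v_t$.

Suppose by induction that $\tilde J_j\le2J_j$ for $j<t$. Then $|v_j|\le A\delta J_j$ for $j<t$. Since $t\le A\ln(1/\delta)$, (13) gives, for small $\delta_0$,
$$\sum_{j\le t}|\tilde a_j-a_j|\le A\sum_{j\le t}(\delta J_{j-1}+\delta^{1/2})\le A\varepsilon .$$
By Lemma 2(iii), $|\ln(\tilde J_t/J_t)|\le A\varepsilon$, which closes the induction, and $|\tilde\alpha-\alpha|\le A\varepsilon\delta$. The same bound on the sum holds with $\nabla f(F^{j-1}x)$ in place of $\tilde a_j$, which controls $J^f_t/J_t$. Now (i) follows from $|v_t-\tilde\alpha\tilde J_t|\le A\delta$.

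For (ii), Lemma 2(iii) and (13) give
$$|\alpha(x)-\alpha(x')|\le A\delta\sum_t\lambda^{-t}\min\{1,(dL)^tc_1\}.$$
The sum tends to zero with $c_1$. ∎

### 4.3. The method: Proof of Proposition 5(a)

The method halves the error repeatedly, and looks further into the future as the rule improves. Gradual lengthening of the window is familiar in data assimilation (Pires, Vautard, & Talagrand, 1996).

Using half of the examples, average $y(1)$ over the cells of a fixed fine grid, and choose a member of $\mathcal C(L,\lambda)$ that fits these averages. Except with probability $Ae^{-c\ell}$, it is within $\delta_0$ of $f$. Stage $k=0,1,\dots$ begins with a rule $g$ within $\delta_k=2^{-k}\delta_0$ of $f$, and consists of three steps.

**Step 1.** Let $t(x)$ be the largest $t\le m$ with $\delta_kJ_t(x)\le\varepsilon$. For each example put
$$w=\delta_kJ_{t(x)}(x),\qquad R=\operatorname{Im}\big[y(t(x))\,e^{-2\pi i g_{t(x)}(x)}\big].$$

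**Step 2.** Take a grid of mesh $r=c_1\delta_k^{1/\beta}$. For each $z$ in the grid or in its image under $G$, let $Q_z$ be the cube of side $r$ centered at $z$. Read unused examples until $\sum_{x_i\in Q_z}w_i^2\ge A_1\ln\ell$ for every $z$, where $A_1$ is a large constant. If the sample runs out, output $g$. Otherwise compute
$$\hat\alpha(z)=\delta_k\sum_{x_i\in Q_z}w_iR_i\Big/\sum_{x_i\in Q_z}w_i^2 .$$

**Step 3.** Replace $g$ by any $g^+\in\mathcal C(L,\lambda)$ within $\delta_k$ of $g$ that satisfies, on the grid,
$$|g^+(z)-g(z)-\hat\alpha(z)+\rho(z)\hat\alpha(Gz)|\le\delta_k/8 .$$
If there is no such rule, output $g$.

*Each completed stage halves the error.* Choose $m_0$ with $\lambda^{m_0-1}\ge1/\varepsilon$, and first let $m\ge m_0$. Either $t(x)=m$ or $w\ge\varepsilon/(dL)$. In both cases $J_{t(x)}(x)\ge1/\varepsilon$ if $\delta_0$ is small. The conditional mean of $R$ is $\sin(2\pi(f_t-g_t))/(2\pi)$ with $t=t(x)$. So Lemma 3 gives, for $x\in Q_z$,
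$$\big|E[R\mid x]-w\,\alpha(z)/\delta_k\big|\le A\varepsilon w,\qquad w\ge c\min\{1,\delta_kJ^f_m(x)\}, \tag{15}$$
where $A$ does not depend on $\varepsilon$. For $m<m_0$, use instead $t(x)=1$, $\alpha=\varphi$ and $\rho=0$. Then (14) is trivial, and (15) follows from (13).

Condition on the earlier stages and on all inputs. The number of examples read is then fixed. The random part of $\hat\alpha(z)/\delta_k$ is sub-Gaussian with variance parameter at most $\sigma^2/(A_1\ln\ell)$. At most $\ell$ stages are completed. A completed stage has at most $A\ell$ cubes, because each grid cube contains an example. For large $A_1$, therefore, all estimates satisfy $|\hat\alpha(z)-\alpha(z)|\le A\varepsilon\delta_k$, except with probability $A\ell^{-\beta}$.

Fix $\varepsilon$ so small that, by (14), the rule $f$ is admissible in Step 3. Then $|g^+-f|\le\delta_k/4$ on the grid. By (13), for small $c_1$, we get $|g^+-f|\le\delta_k/2$ everywhere.

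*Enough stages are completed.* Consider the stages with $c_1^\beta\delta_k\ge\delta$. Since $1/\ell\le I_f(\delta)\le\delta^{d/\beta}$, there are at most $A\ln\ell$ of them, each with at most $A\ell$ cubes. By (15),
$$\int_{Q_z}w^2\,dx\ge c\,I_f(c_1^\beta\delta_k).$$
As $w^2\le1$, Chernoff's inequality shows that stage $k$ needs at most $A\ln\ell/I_f(c_1^\beta\delta_k)$ examples, except with total probability $A\ell^{-\beta}$. By (11), these numbers are dominated by a geometric series with sum $A\ln\ell/I_f(\delta)$. This is at most $\ell/2$ if the constant in the hypothesis is large enough.

The output is thus within $c_1^{-\beta}\delta$ of $f$. The exceptional events add at most $A\ell^{-\beta}\le A\delta$ to the expected error. ∎

### 4.4. The lower bound: Proof of Proposition 5(b)

Let $Q$ attain the minimum in (10). Let $g$ be $f$ plus a smooth bump of height $c\delta$ supported in $Q$. For small $c$, we have $g\in\mathcal C(L,\lambda)$.

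If none of $X_0,\dots,X_{m-1}$ lies in $Q$, the two series coincide up to time $m$. Otherwise let $X_j$ be the first point in $Q$. If $\delta J^f_m(X_j)\le\varepsilon$, apply Lemma 3(i) with $f$ and $g$ exchanged. It shows that the series differ at time $j+t$ by at most $A\delta J^f_t(X_j)$. The squares of these differences sum to at most $A\delta^2J^f_m(X_j)^2$.

In every case, then, the squared Hellinger distance between the two conditional distributions of the labels is at most
$$A\sum_{j<m}1_Q(X_j)\min\{1,\delta^2J^f_m(X_j)^2\}.$$
By the density condition, its mean is at most $AmI_f(\delta)$. For $\ell$ examples the squared distance is at most $A\ell mI_f(\delta)$. If this is small enough, the total variation distance is at most $1/2$. Since $\|f-g\|_\infty=c\delta$, any method then has error at least $c\delta/2$ with probability at least $1/4$ under one of the two rules. ∎

## 5. Three examples

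### 5.1. Rules with finitely many parameters

Let $f=f^0+\sum_{j\le k}\theta_j\phi_j$, with $\theta$ in a bounded set, so that $H(\nu)\le k\ln(A/\nu)$. Suppose that no nontrivial combination of the $\phi_j$ vanishes on a set of positive probability. By compactness of the unit sphere, accuracy $\delta$ on a set of probability $1/(2d)$ then implies $|\hat\theta-\theta|\le A\delta$.

Fix any $a>0$, and apply Proposition 3 with $\delta=\ell^{-a}$, $\omega=1/d$ and $\varepsilon<\min\{1/a,1/(2d)\}$. For every chaotic series of this form, $m\ge a\chi^{-1}\ln\ell$ labels per example give error $O(\ell^{-a})$ with probability tending to one. Thus *every* power of $\ell$ is attainable. This covers the logistic rules $1-\theta x^2$ with binary labels, for a set of parameters of positive measure (Jakobson, 1981).

Under (3), Proposition 2 gives accuracy $\delta$ from $O(\ln^2(1/\delta))$ labels in total. For a fixed input distribution and Gaussian noise, the classical paradigm needs order $\delta^{-2}$ labels by Proposition 4. The saving is exponential.

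### 5.2. Smooth rules and qualitative prediction

Since $J^f_m\ge\lambda^{m-1}$, Proposition 5(a) gives, uniformly over $\mathcal C(L,\lambda)$,
$$E\|\hat f-f\|_\infty\le A\max\Big\{\Big(\frac{\ln\ell}{\ell\lambda^{2m}}\Big)^{\beta/(2\beta+d)},\ \Big(\frac{\ln\ell}\ell\Big)^{\beta/d}\Big\}. \tag{16}$$
For $m=1$ this is the optimal classical rate (Stone, 1982). For $m\ge(\beta/d)\log_\lambda\ell$ it is the optimal rate for a learner who is told the exact values $f(x_i)$ (Bauer et al., 2017).

For the linear rules of Section 3.3 we have $J_m^f\asymp e^{\chi m}$. With $m=\lceil\gamma\ln\ell\rceil$, Proposition 5 shows that the best exponent at these rules is exactly
$$\min\Big\{\frac{\beta(1+2\chi\gamma)}{2\beta+d},\ \frac\beta d\Big\}.$$
By Proposition 3, every smaller exponent is attained, in the sense of that proposition, for any chaotic series of smoothness $\beta$.

Vapnik and Vashist predict whether the series will be higher or lower after $T$ steps. Take $s_T-s_0$ in $(-1/2,1/2]$. Under (3), its derivative in $x(d)$ is bounded and is at least $\lambda-1$, so it has a bounded density. For fixed $T$, the probability that $\hat f$ predicts the wrong direction therefore obeys (16). When $\beta>d$ and the future is long enough, it decreases faster than $1/\ell$.

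### 5.3. The exact exponent for an expanding circle map

Let $d=1$ and $m=\lceil\gamma\ln\ell\rceil$, and let $f$ and the noise be as in Proposition 5(b). Define
$$\chi_-=\lim\frac1n\ln\min_x(f^n)'(x),\qquad\Lambda(q)=\lim\frac1n\ln\int\big((f^n)'\big)^q\,dx .$$
The best uniform accuracy at $f$, in the sense of Proposition 5, is $\ell^{-a+o(1)}$, where $a$ is the root of $\Phi(a)=1$ and
$$\Phi(a)=\frac a\beta+\begin{cases}2(a-\gamma\chi_-),&a\ge\beta\gamma\chi_-,\\[4pt]\displaystyle\max_{0\le q\le2}\Big[qa\Big(1-\frac1\beta\Big)-\Big(\gamma-\frac a{\beta\chi_-}\Big)\Lambda(q)\Big],&a<\beta\gamma\chi_- .\end{cases}$$

Indeed, $\Phi$ is continuous and strictly increasing, so it suffices to show that $I_f(\ell^{-a})=\ell^{-\Phi(a)+o(1)}$ for $a\ne\beta\gamma\chi_-$. Put $\delta=\ell^{-a}$ and $r=\delta^{1/\beta}$, and note that $J^f_m\asymp(f^m)'$.

If $a>\beta\gamma\chi_-$, then $\min J_m^f=\ell^{\gamma\chi_-+o(1)}$ is much smaller than $1/r$. By bounded distortion, $J_m^f$ keeps this order on an interval of length $r$. This gives the first case.

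Otherwise, for an interval $Q$ of length $r$, let $k$ be the first time its image covers the circle. Bounded distortion gives $(f^k)'\asymp1/r$ on $Q$. The largest $k$ over all $Q$ is $(1+o(1))\chi_-^{-1}\ln(1/r)$, which is less than $m$. After a change of variable, the integral in (10) has the order of
$$r\int_{\mathbb T}\min\big\{1,(\delta/r)^2\big((f^{m-k})'\big)^2\big\}\,dx,$$
and this is smallest for the largest $k$.

The function $\Lambda(q)$ is the pressure of $(q-1)\ln f'$, and it is differentiable (Ruelle, 1978). Let $\Lambda^*$ be its Legendre transform. The Gärtner–Ellis theorem, Varadhan's lemma (Dembo & Zeitouni, 1998) and the minimax theorem give
$$\frac1n\ln\int\min\big\{1,e^{-2bn}((f^n)')^2\big\}dx\ \to\ \sup_z\min_{0\le q\le2}[q(z-b)-\Lambda^*(z)]=\min_{0\le q\le2}[\Lambda(q)-qb].$$
Taking $n=m-k$ and $e^{-bn}=\delta/r$ gives the second case.

So, for uniform accuracy, the value of a short future is set by the least unstable orbits. The value of a longer one depends on the fluctuations of the expansion rate.

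### 5.4. Scope of the results

The inputs are assumed to be known accurately, as when initial conditions are set by an experimenter. Any randomness in the dynamics must be below the level $\nu$ of Proposition 1.

Proposition 3 is asymptotic for a fixed series, and its method searches a net, so it makes no claim about computing time. It gives accuracy on nearly all inputs only when $P(\Omega)=1$. The uniform bounds require (3). We do not prove that the Mackey–Glass series used by Vapnik and Vashist satisfies either model of chaos.

Within this setting, their question has a positive answer. A teacher who only continues to record noisy labels can give the learner the rate of an Oracle.
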